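# The Price of Separability for Banded ℓ₁ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate gradient descent method of Bai, Ng and Qi replaces the nonseparable penalty $\|Lx\|_1$ by a separable majorant. We determine how accurate such a majorant can be, after a possibly redundant linear change of variables, when each row of $L$ is supported on $p$ consecutive columns. A relative error factor of $2p$ is always attainable, whatever the dimension $n$ and the entries of $L$. Conversely, for fixed $p\ge2$, $\epsilon>0$ and large $n$, there are matrices for which a factor below $p-\epsilon$ requires $\exp(\Omega(n^{1/(p-1)}))$ new variables. For generalized inverses $G$ of $L$, the worst case of the smallest $\|LG\|_1$ has order $\min\{p,\sqrt{p\log(2n/p)}\}$ for all $p\le n$. A square triangular banded matrix always attains the factor $4p^2$.

**AMS subject classifications:** 65F22, 65K05, 46B07

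**Key words:** Coordinate descent, separable surrogate, banded matrix, lower bound.

## 1. Introduction

We study the problem
$$\min_x F_c(x)\overset{\rm def}{=}f(x)+c\|Lx\|_1,\tag{1.1}$$
where $c>0$, $f$ is smooth and $L\in\mathbb R^{m\times n}$. We assume that $L$ is *$p$-banded*: the nonzero entries of each row lie within $p$ consecutive columns, where $1\le p\le n$. The number of rows and the entries are arbitrary. For instance, any sum of weighted $\ell_1$ norms of a one-dimensional signal, its first differences and its second differences has this form with $p=3$.

For a separable penalty, the coordinate gradient descent (CGD) method of Tseng and Yun [17] has inexpensive search directions. Bai, Ng and Qi [1] retained this advantage for (1.1) by putting $\|L\|_1\|x\|_1$ in place of $\|Lx\|_1$ in the direction subproblem. They used a similar replacement in the coefficients of a redundant frame. Their Proposition 2.1 bounds the change in the direction by a multiple of $c\sqrt n\|L\|_1$. This is informative for small $c$, but the ratio of the two penalties can be arbitrarily large. We ask how small the ratio can be made by choosing both the variables and the majorant well.

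If $L$ has full row rank, a change of variables makes (1.1) exactly separable [16]. Otherwise an exact separable description may need exponentially many variables, as explained by Elad, Milanfar and Rubinstein [5]. Substituting a pseudoinverse then gives only an approximation; see [10] for a recent use. The substitution $x=Gu$ with $LGL=L$ is controlled by $\|LG\|_1$, the norm of a projection onto the range of $L$. The Kadec–Snobar theorem [9] gives the bound $\sqrt n$ for a suitable $G$. Decay estimates for banded inverses [3] remove the dependence on $n$ but involve the condition number.

More is known for special matrices. For weighted incidence matrices of graphs, Räcke's oblivious routing [12] gives $O(\log n)$. Lee and Sidiropoulos [11] obtained size-independent bounds for the related problem of embedding graphs of bounded pathwidth into random trees. Shadrin [14] bounded the orthogonal projector onto splines independently of the knots. We know of no earlier bound for general banded matrices that is independent of both the dimension and the entries.

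In this paper we prove such a bound and show how little it can be improved. Put
$$\beta(p,n)=2\min\Big\{p,\ \sqrt{p\,(1+\ln\lceil n/p\rceil)}\Big\}.\tag{1.2}$$

- Every $p$-banded $L$ has a generalized inverse $G$ with $\|LG\|_1\le\beta(p,n)\le 2p$ (Theorem 3.1). There is also a square triangular $p$-banded $R$ with $\|Lx\|_1\le\|Rx\|_1\le4p^2\|Lx\|_1$ (Theorem 3.2).
- For all $p\le n$, some $p$-banded $L$ has $\|LG\|_1\ge\beta(p,n)/85$ for every generalized inverse (Theorem 4.1).
- For fixed $p\ge2$, $0<\epsilon<1$ and large $n$, some $p$-banded $L$ admits no factor below $p-\epsilon$ in any frame of $q$ vectors, even for majorants that couple blocks of $s$ coefficients. Here we require $s\ln(2q)\le\gamma n^{1/(p-1)}$ with $\gamma=\gamma(p,\epsilon)>0$ (Theorem 4.2).

The upper bounds use the entrywise absolute value of an orthogonal projector. For graphs, this matrix was studied by Schild, Rao and Srivastava [13], and Goranci *et al.* [8] turned their estimate into an oblivious routing by reweighting. We follow that plan with a new estimate for banded matrices. It is a time-varying counterpart of the bound on an impulse response by twice the sum of its Hankel singular values [2, 7]. The sources of the ingredients of our examples are given in Section 4.

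Our notation is as follows. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|M\|_F$ for the Frobenius norm, and $\|M\|_1$ for the largest absolute column sum. The absolute value $|M|$ and inequalities between vectors are entrywise. The symbols $e_j$, $\mathbf 1$ and $L^\dagger$ denote a coordinate vector, the vector of ones and the Moore–Penrose inverse. A *frame* is a matrix $\Phi\in\mathbb R^{n\times q}$ of rank $n$.

Section 2 defines surrogates and proves the estimates for banded matrices. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 applies them to the CGD method, and Section 6 lists what remains open.

## 2. Separable surrogates

Let $\Phi$ be a frame and write $x=\Phi u$.

**Definition 2.1.** An *$s$-surrogate* for $(L,\Phi)$ is a function $\varphi(u)=\sum_{\mathscr B}\varphi_{\mathscr B}(u_{\mathscr B})$ such that $\varphi(u)\ge\|L\Phi u\|_1$ for all $u$. Here the blocks $\mathscr B$ partition $\{1,\dots,q\}$ and have at most $s$ elements, and each $\varphi_{\mathscr B}$ is convex with $\varphi_{\mathscr B}(0)=0$. For $s=1$ we call $\varphi$ *separable*. Its *distortion* is the least $\kappa\ge1$, or $\infty$ if there is none, such that
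$$\inf\{\varphi(u)\mid\Phi u=x\}\le\kappa\|Lx\|_1\quad\forall x.$$

Let $u^{\mathscr B}$ agree with $u$ on $\mathscr B$ and vanish elsewhere. Every surrogate satisfies
$$\varphi(u)=\sum_{\mathscr B}\varphi(u^{\mathscr B})\ge\sum_{\mathscr B}\|L\Phi u^{\mathscr B}\|_1.\tag{2.1}$$
The distortion controls the loss in the original objective.

**Proposition 2.1.** *Let $f\ge0$ and let $\varphi$ have finite distortion $\kappa$. If $u$ minimizes $f(\Phi u)+c\varphi(u)$ to within $\delta$, then $F_c(\Phi u)\le\kappa\inf F_c+\delta$.*

*Proof.* For every $x$,
$$F_c(\Phi u)\le f(\Phi u)+c\varphi(u)\le f(x)+c\kappa\|Lx\|_1+\delta\le\kappa F_c(x)+\delta.\qquad\square$$

**Remark 2.1.** The choice in [1, (2.2)] is $\Phi=I$ and $\varphi(u)=\|L\|_1\|u\|_1$. For first differences its distortion is infinite, as $x=\mathbf 1$ shows. For the second difference matrix [1, (4.3)] with $n\ge3$, it is at least $(n+1)(n+2)/3$, as $x_j=j(n+1-j)$ shows.

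We apply the same majorization after a change of variables.

**Algorithm 2.1.**

**Step 0.** Solve the linear program $\min\{\|LG\|_1\mid LGL=L\}$. Let the columns of $Z$ be a basis of $\ker L$.

**Step 1.** Apply the CGD method of [17] to
$$\min_{u,z}\ f(Gu+Zz)+c\|LG\|_1\|u\|_1.\tag{2.2}$$

**Step 2.** Return $x=Gu+Zz$.

Since $x-GLx\in\ker L$, every $x$ has a representation with $u=Lx$. Hence $\|LG\|_1\|u\|_1$ is a separable surrogate for the frame $[G,Z]$, with distortion at most $\max\{1,\|LG\|_1\}$.

### 2.1. Properties of banded matrices

Call a set of index pairs an *antidiagonal* if it contains no two pairs $(i,j)$, $(i',j')$ with $i<i'$ and $j<j'$.

**Lemma 2.1.** *Suppose that on each antidiagonal the matrix $M$ agrees with some matrix $N$ satisfying $\operatorname{rank}N\le p$ and $\|N\|\le1$. Then $\|\,|M|\,\|\le2p$.*

*Proof.* It suffices to bound $a^T|M|b$ for unit vectors $a,b$ with positive entries. Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $a_i^2$, and also into consecutive intervals $J_j$ of lengths $b_j^2$. For $z\in[0,2]$, let $\mu_{ij}(z)$ be the length of $I_i\cap(z-J_j)$. Then
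$$\sum_j\mu_{ij}(z)\le a_i^2,\qquad\sum_i\mu_{ij}(z)\le b_j^2,\qquad\int_0^2\mu_{ij}(z)\,dz=a_i^2b_j^2.$$
Put $U_{ij}(z)=\mu_{ij}(z)/(a_ib_j)$. For any vectors $\xi,\eta$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}U_{ij}|\xi_i||\eta_j|\le\Big(\sum_{i,j}\mu_{ij}\frac{\xi_i^2}{a_i^2}\Big)^{1/2}\Big(\sum_{i,j}\mu_{ij}\frac{\eta_j^2}{b_j^2}\Big)^{1/2}\le\|\xi\|\|\eta\|.\tag{2.3}$$
The map $t\mapsto z-t$ reverses order, so the support of $U(z)$ is an antidiagonal. Take the corresponding $N$ and apply (2.3) to each term of its singular value decomposition. This yields $\sum_{i,j}U_{ij}(z)|M_{ij}|\le p$. Integration over $[0,2]$ gives $a^T|M|b\le2p$. □

**Lemma 2.2.** *Let $L$ be $p$-banded.*

(a) *The orthogonal projector $\Pi$ onto its range satisfies $\|\,|\Pi|\,\|\le\beta(p,n)$.*

(b) *If $L$ has full column rank and $L=QR$ is its thin QR factorization, then $\|\,|Q|\,\|\le2p$.*

*Proof.* Let row $i$ be supported in $\{t_i,\dots,t_i+p-1\}$, with $1\le t_i\le n$. After permuting rows we may assume $t_1\le\dots\le t_m$. Define
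$$Y_t^-=\operatorname{span}\{Le_k\mid k<t\},\qquad Y_t^+=\operatorname{span}\{Le_k\mid k\ge t+p\}.$$
Vectors in $Y_t^-$ vanish on the rows with $t_i\ge t$, and vectors in $Y_t^+$ vanish on the rows with $t_i\le t$. Thus $Y_t^-\perp Y_{t'}^+$ for $t\le t'$. Subtracting the orthogonal projectors onto these two spaces from $\Pi$ leaves an orthogonal projector $N^{t,t'}$ of rank at most $t'-t+p$. Moreover,
$$N^{t,t'}_{ij}=\Pi_{ij}\quad\text{if }\max\{t_i,t_j\}\ge t\text{ and }\min\{t_i,t_j\}\le t'.\tag{2.4}$$

(a) As $(i,j)$ runs over an antidiagonal, the intervals $[\min\{i,j\},\max\{i,j\}]$ intersect pairwise. They therefore contain a common index $l$. By (2.4), $\Pi$ agrees with $N^{t_l,t_l}$ on this antidiagonal. Lemma 2.1 gives $\|\,|\Pi|\,\|\le2p$.

For the second bound, put row $i$ in group $\lceil t_i/p\rceil$ and ignore empty groups. Let $\Pi^{kk'}$ be the blocks of $\Pi$ for these groups. Apply (2.4) with $t=(l-1)p+1$ and $t'=lp$. The squared Frobenius norm of an orthogonal projector is its rank, so
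$$\sum_{k,k':\ \min\{k,k'\}\le l\le\max\{k,k'\}}\|\Pi^{kk'}\|_F^2\le2p\quad\forall l.\tag{2.5}$$
Let $a$ be a positive unit vector, and let $\pi_k$ be the sum of $a_i^2$ over group $k$. Let $d_{kk'}$ be the sum of $\pi_l$ over the groups between $k$ and $k'$, both included. Then
$$a^T|\Pi|a\le\sum_{k,k'}\|\Pi^{kk'}\|_F\sqrt{\pi_k\pi_{k'}}\le\Big(\sum_{k,k'}d_{kk'}\|\Pi^{kk'}\|_F^2\Big)^{1/2}\Big(\sum_{k,k'}\frac{\pi_k\pi_{k'}}{d_{kk'}}\Big)^{1/2}.$$
Averaging (2.5) with the weights $\pi_l$ bounds the first sum on the right by $2p$. Also,
$$\sum_{k'>k}\frac{\pi_{k'}}{d_{kk'}}\le\int_{\pi_k}^1\frac{dz}{z}=\ln\frac1{\pi_k}.$$
So the second sum is at most $1+2\sum_k\pi_k\ln(1/\pi_k)\le1+2\ln\lceil n/p\rceil$. Since $|\Pi|$ is symmetric and nonnegative, (a) follows.

(b) Column $j$ of $Q$ lies in $Y_{j+1}^-$, so $Q_{ij}=0$ when $t_i>j$. For $1\le t\le n$, let $Q^t$ agree with $Q$ where $t_i\le t\le j$ and vanish elsewhere. Clearly $\|Q^t\|\le1$. The columns $j\ge t$ of $Q$ span the orthogonal complement of $Y_t^-$ in the range of $L$. This complement contains $Y_t^+$ with codimension at most $p$, and $Y_t^+$ vanishes on the rows with $t_i\le t$. Hence $\operatorname{rank}Q^t\le p$.

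Given an antidiagonal, consider its pairs with $t_i\le j$. If there are none, $Q$ vanishes on it. Otherwise choose such a pair $(i_0,t)$ with $i_0$ maximal and then $t$ minimal. Every such pair has $i\le i_0$ and $j\ge t$, and hence $t_i\le t\le j$. Thus $Q$ agrees with $Q^t$ on the whole antidiagonal, and Lemma 2.1 applies. □

Row scaling preserves bandedness. The next lemma selects a scaling that turns these spectral bounds into $\ell_1$ bounds.

**Lemma 2.3.** *Let $M(v)$ be a nonnegative $m\times m$ matrix depending continuously on $v\in(0,\infty)^m$, with $\|M(v)\|\le\lambda$. For every $\lambda'>\lambda$ there is a positive vector $v$ with $M(v)v\le\lambda'v$.*

*Proof.* The map $v\mapsto\mathbf 1+M(v)v/\lambda'$ sends the nonempty compact convex set
$$\{v\mid v\ge\mathbf 1,\ \|v\|\le\sqrt m/(1-\lambda/\lambda')\}$$
into itself. By Brouwer's theorem it has a fixed point, at which $M(v)v=\lambda'(v-\mathbf 1)$. □

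## 3. Upper bounds

We first bound the distortion in Algorithm 2.1.

**Theorem 3.1.** *Every $p$-banded $L\in\mathbb R^{m\times n}$ has a matrix $G$ with $LGL=L$ and $\|LG\|_1\le\beta(p,n)$. In particular, $\|Lx\|_1$ has a separable surrogate of distortion at most $2p$ in a frame with at most $m+n$ columns.*

*Proof.* Let $V=\operatorname{diag}(v)$, and let $\Pi(v)$ be the orthogonal projector onto the range of $V^{-1}L$. It is continuous in $v$ because the rank is constant. Fix $\lambda'>\beta(p,n)$. Lemmas 2.2(a) and 2.3 give a positive $v$ with $|\Pi(v)|v\le\lambda'v$.

The matrix $T=V\Pi(v)V^{-1}$ is a projection onto the range of $L$. By the symmetry of $\Pi(v)$,
$$\|Te_j\|_1=\frac{(|\Pi(v)|v)_j}{v_j}\le\lambda'\quad\forall j.$$
Let $\lambda'\downarrow\beta(p,n)$ and pass to a convergent subsequence. The limit $T$ is a projection onto the range of $L$ with $\|T\|_1\le\beta(p,n)$. Take $G=L^\dagger T$, so that $LG=T$. The last assertion follows from the discussion after Algorithm 2.1. □

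**Remark 3.1.** The scaling is needed. For the single column $L=(\sqrt k,1,\dots,1)^T$ with $k$ ones, $\|LL^\dagger\|_1=(\sqrt k+1)/2$.

With a larger constant, redundant variables can be avoided and the band can be kept.

**Theorem 3.2.** *For every $p$-banded $L$ there is an $n\times n$ matrix $R$, with $R_{jk}=0$ unless $j\le k\le j+p-1$, such that*
$$\|Lx\|_1\le\|Rx\|_1\le4p^2\|Lx\|_1\quad\forall x.$$

*Proof.* Suppose first that $L$ has full column rank, and fix $\lambda'>4p^2$. Write $V^{-1}L=QR_0$, where $R_0$ is the Cholesky factor of $L^TV^{-2}L$. Both factors are continuous in $v$. The Cholesky factorization preserves the band, so $R_0$ has the required zero pattern.

Lemmas 2.2(b) and 2.3 give a positive $v$ with $|Q||Q|^Tv\le\lambda'v$. Put $a=|Q|^Tv$ and $R=\operatorname{diag}(a)R_0$. For $y=V^{-1}Lx$ we have $y=QR_0x$ and $R_0x=Q^Ty$. Therefore
$$\|Lx\|_1=v^T|y|\le v^T|Q|\,|R_0x|=\|Rx\|_1,$$
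$$\|Rx\|_1=a^T|Q^Ty|\le(|Q|a)^T|y|\le\lambda'v^T|y|=\lambda'\|Lx\|_1.$$

For general $L$, append the rows of $\delta I$ and use $\lambda'=4p^2+\delta$. Taking $x=e_j$ shows that the resulting matrices $R$ stay bounded as $\delta\downarrow0$. Any limit point has the stated properties. □

If $L$ has full column rank, then $R$ is invertible. In that case the change of variables $u=Rx$ and its inverse each cost $O(np)$ operations.

## 4. Lower bounds

Both of our examples have variables that take part in long runs of rows. We first show how to make such matrices banded.

A *$p$-schedule* for a matrix is a list of all its columns, with repetitions allowed, having two properties. Successive occurrences of a column are at most $p-1$ places apart. The columns used by any one row all occur within some $p$ consecutive places.

**Lemma 4.1.** *Let $L_0$ have full column rank and a $p$-schedule of length at most $n$. Then there are a $p$-banded matrix $L$ with $n$ columns and full column rank, and matrices $C,E$, such that*
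$$CE=I,\qquad LE=\begin{bmatrix}L_0\\0\end{bmatrix},\qquad\|L_0Cx\|_1\le\|Lx\|_1\quad\forall x.\tag{4.1}$$

*Proof.* Introduce a variable $x_t$ for each place of the list, and regard it as a copy of the variable listed there. Rewrite each row of $L_0$ using copies that lie within $p$ consecutive places, and call the result $L'$. For successive copies $x_t,x_{t'}$ of one variable, append the row $\|L_0\|_1(x_{t'}-x_t)$. For each of the remaining variables up to $n$, append the row $x_t$. This defines $L$.

Let $E$ give every copy the value of its original and set the remaining variables to zero. Let $C$ read the first copy of each variable. The two identities are immediate.

Let $\omega_j$ be the sum of the absolute differences of successive copies of variable $j$. Each copy is within $\omega_j$ of the first, so
$$\|L_0Cx\|_1\le\|L'x\|_1+\sum_j\|L_0e_j\|_1\,\omega_j\le\|Lx\|_1.$$
Finally, $Lx=0$ implies both $x=ECx$ and $Cx=0$. □

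### 4.1. Generalized inverses

The next theorem shows that the bound on $\|LG\|_1$ has the right order for all $p$ and $n$. The example combines two known kinds of badly complemented subspaces: eigenspaces of Hadamard matrices [15], and spans of alternate levels of the Haar system [4].

**Theorem 4.1.** *For all $1\le p\le n$ there are a $p$-banded $L$ with $n$ columns and full column rank, and a vector $x^0\ne0$, with the following property. If $LGL=L$ and $\varphi$ is a separable surrogate for $(L,G)$, then*
$$\varphi(Lx^0)\ge\frac{\beta(p,n)}{85}\|Lx^0\|_1.$$
*In particular, $\|LG\|_1\ge\beta(p,n)/85$.*

*Proof.* For $p\le3$ take $L=I$. For $p\ge4$ put
$$r=\min\{\lfloor p/4\rfloor,\ 1+\lfloor\log_2(n/p)\rfloor\},$$
and let $k=4^l$, $l\ge0$, be maximal with $4rk\le p$. Then $k>p/(16r)$ and $r\ge\frac17\min\{p,1+\ln\lceil n/p\rceil\}$. Hence
$$\frac{r\sqrt k}{4}\ge\frac{\sqrt{pr}}{16}\ge\frac{\beta(p,n)}{85}.\tag{4.2}$$

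Let $B$ be the $l$-th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. It is symmetric with entries $\pm1$, and it satisfies $B^2=kI$ and $B\mathbf 1=\sqrt k\,\mathbf 1$. Define matrices of order $2^j$ by
$$S_0=[0],\qquad S_j=\begin{bmatrix}-S_{j-1}&\mathbf 1\mathbf 1^T\\ \mathbf 1\mathbf 1^T&-S_{j-1}\end{bmatrix}.$$
Their row sums satisfy $\rho_0=0$ and $\rho_j=2^{j-1}-\rho_{j-1}$, so $0<\rho_j\le2^{j-1}$ for $j\ge1$.

A Haar vector equals $1$ on the first half of a dyadic interval, $-1$ on the second half and $0$ elsewhere. By induction, the $2^{r-j}$ Haar vectors with support of length $2^j$ are eigenvectors of $S_r$. Their common eigenvalue has modulus $2^{j-1}+\rho_{j-1}$. So the moduli of the eigenvalues of $S_r$ sum to at least $r2^{r-1}$.

The matrix $W=S_r\otimes B$ has order $m_0=2^rk$, entries of modulus at most one, and trace zero. Its positive eigenvalues therefore sum to at least $m_0r\sqrt k/4$. Fix an eigenbasis of $B$ containing $\mathbf 1$. Let the columns of $L_0$ be those vectors $\psi\otimes\eta$ that have positive eigenvalue, where $\psi$ is $\mathbf 1$ or a Haar vector and $\eta$ belongs to that basis. Then $WL_0=L_0\Theta$ with $\Theta$ diagonal, and
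$$\operatorname{tr}\Theta\ge m_0r\sqrt k/4.\tag{4.3}$$
One column of $L_0$ is $\mathbf 1$, so $L_0y^0=\mathbf 1$ for some $y^0$.

The *type* of a column consists of $\eta$ and the support length of $\psi$, with $\psi=\mathbf 1$ counted separately. There are at most $(r+1)k\le p/2$ types. For each $t\in\{1,\dots,2^r\}$, each type has exactly one column with $\psi_t\ne0$. List these columns for $t=1,2,\dots$, always taking the types in the same order. This is a $p$-schedule of length at most $2^{r-1}p\le n$. Take $L,C,E$ from Lemma 4.1 and put $x^0=Ey^0$.

Now let $LGL=L$, so that $GL=I$. Let $G_0$ consist of the first $m_0$ columns of $CG$. By (4.1), $G_0L_0=I$ and
$$\sum_{i\le m_0}\|LGe_i\|_1\ge\sum_{i\le m_0}\|L_0G_0e_i\|_1\ge\operatorname{tr}(WL_0G_0)=\operatorname{tr}(G_0L_0\Theta)=\operatorname{tr}\Theta.$$
The vector $Lx^0$ consists of $m_0$ ones followed by zeros. By (2.1), $\varphi(Lx^0)$ is at least the left-hand side. Now use (4.2) and (4.3). The last assertion is the case $\varphi(u)=\|LG\|_1\|u\|_1$. □

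### 4.2. Arbitrary frames

Theorem 4.1 concerns the particular coefficients $u=Lx$. We now allow any frame and any choice of coefficients. The example is a diamond graph with many branches; see [4] for these graphs. We test it with random signs on several scales. Such test functionals are also used in [6], for a different embedding problem.

Fix integers $h,K\ge1$. Start with one *link* $(o,o')$ of level $0$. For $j=1,\dots,h$, give each link $(a,b)$ of level $j-1$ a set of $K$ new vertices of level $j$. Each new vertex $v$ comes with two links $(a,v)$ and $(v,b)$ of level $j$. Let $\mathscr E$ be the set of links of level $h$. For a function $y$ on the vertices with $y_o=0$, define
$$(L_0y)_{(a,b)}=K^{-h}(y_b-y_a),\qquad(a,b)\in\mathscr E.$$
The graph with edge set $\mathscr E$ is connected, so $L_0$ has full column rank.

For a vertex $v$ created from $(a,b)$, let $v^-$ and $v^+$ be the sets of links in $\mathscr E$ descending from $(a,v)$ and $(v,b)$, respectively. Here a link counts as its own descendant. Put $[v]=v^-\cup v^+$. The sets $[v]$ of any one level partition $\mathscr E$. For $\mathscr S\subseteq\mathscr E$ write
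$$\sigma(\mathscr S)=\sum_{e\in\mathscr S}(L_0y)_e,\qquad\mu(\mathscr S)=\sum_{e\in\mathscr S}|(L_0y)_e|.$$
By downward induction on $j$, the descendants of a link $(a,b)$ of level $j$ have $\sigma$-value $K^{-j}(y_b-y_a)$. Thus $\sigma([v])$ is $1/K$ times the value of the link from which $v$ was created. In particular,
$$|\sigma([v])|\le\|L_0y\|_1/K.\tag{4.4}$$
Given signs $\xi_v=\pm1$ on the vertices of levels $1,\dots,h$, define the linear functional
$$g_\xi(y)=\sigma(\mathscr E)+\sum_v\xi_v\big(\sigma(v^+)-\sigma(v^-)\big).$$

**Lemma 4.2.** (a) *For every $\xi$ there is a $y^\xi$ with $\|L_0y^\xi\|_1=1$ and $g_\xi(y^\xi)=h+1$.*

(b) *Let the signs be independent and uniform. For every fixed $y$ and $\eta>0$,*
$$\Pr\big\{|g_\xi(y)|>(1+2\eta)\|L_0y\|_1\big\}\le2\exp\big(-\eta^3K/(2h^2)\big).$$

*Proof.* (a) Put $y_{o'}=1$. If $v$ is created from $(a,b)$, put $y_v=y_a$ when $\xi_v=1$ and $y_v=y_b$ otherwise. Then $y_b\ge y_a$ on every link, so $\|L_0y\|_1=\sigma(\mathscr E)=1$. The term of $v$ in $g_\xi(y)$ equals $\sigma([v])$. Hence each of the $h$ levels contributes $1$.

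(b) We may assume $\mu(\mathscr E)=1$. Put $\tau=h/(\eta K)$, and call $v$ *heavy* if $\mu([v])>\tau$. Each level has at most $1/\tau$ heavy vertices. Let $\mathscr E_j$ be the union of the sets $[v]$ over the heavy vertices of level $j$, and put $\mathscr E_0=\mathscr E$ and $\mathscr E_{h+1}=\emptyset$. These sets decrease with $j$.

Let $v$ be heavy of level $j$. Each set $[v']\subseteq[v]$ of level $j+1$ lies in $v^-$ or in $v^+$. Applying (4.4) to the heavy ones gives
$$|\sigma(v^+)|+|\sigma(v^-)|\le\mu([v]\setminus\mathscr E_{j+1})+\frac1K\,\#\{v'\text{ heavy of level }j+1\mid[v']\subseteq[v]\}.$$
Likewise, $|\sigma(\mathscr E)|$ is at most $\mu(\mathscr E_0\setminus\mathscr E_1)$ plus $1/K$ times the number of heavy vertices of level $1$. So for any signs, the first term and the heavy terms of $g_\xi(y)$ have total modulus at most
$$\sum_{j=0}^h\mu(\mathscr E_j\setminus\mathscr E_{j+1})+\frac h{\tau K}=1+\eta.$$

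For every other vertex, the coefficient of $\xi_v$ has modulus at most $\mu([v])\le\tau$. The squares of these coefficients sum to at most $h\tau$. By Hoeffding's inequality, their signed sum exceeds $\eta$ in modulus with probability at most $2\exp(-\eta^2/(2h\tau))$. □

**Theorem 4.2.** *Let $p\ge2$ and $0<\epsilon<1$. There are $\gamma>0$ and $n_0$, depending only on $p$ and $\epsilon$, such that for every $n\ge n_0$ some $p$-banded $L$ with $n$ columns and full column rank has the following property. For every frame $\Phi\in\mathbb R^{n\times q}$ and integer $s\ge1$ with*
$$s\ln(2q)\le\gamma\,n^{1/(p-1)},\tag{4.5}$$
*there are $g\in\mathbb R^n$ and $x^*\ne0$ such that*
$$|g^T\Phi u|\le\|L\Phi u\|_1\quad\text{whenever $u$ has at most $s$ nonzero entries},\tag{4.6}$$
$$g^Tx^*\ge(p-\epsilon)\|Lx^*\|_1.\tag{4.7}$$
*Consequently, every $s$-surrogate for $(L,\Phi)$ has distortion at least $p-\epsilon$.*

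*Proof.* Put $h=p-1$ and $\eta=\epsilon/(5p)$. There are $\nu=2^{h-1}K^h$ vertices of level $h$. Choose the largest $K$ with $h\nu+1\le n$. For large $n$, $K$ is at least a positive multiple of $n^{1/h}$, with a constant depending only on $p$.

We first construct $L$. Enumerate the vertices of level $h$ as $z_1,\dots,z_\nu$ in depth-first order. For $1\le j<h$, let $a_{t,j}$ be the vertex of level $j$ with $[z_t]\subseteq[a_{t,j}]$. Each such vertex occurs for a run of consecutive values of $t$. The two rows of $L_0$ at $z_t$ involve only the variables at $z_t$, $o'$ and $a_{t,1},\dots,a_{t,h-1}$.

For $\Lambda>0$, replace the variables at $o',z_1,\dots,z_\nu$ by $\zeta_1,\dots,\zeta_{\nu+1}$ through
$$y_{o'}=\zeta_1,\qquad y_{z_t}=\Lambda(\zeta_{t+1}-\zeta_t).$$
Keeping the other variables, we obtain an invertible substitution $y=Y\hat y$. Define a matrix $L_1$ acting on $\hat y$ by writing, in the two rows at $z_t$, $\Lambda(\zeta_{t+1}-\zeta_t)$ for $y_{z_t}$ and $\zeta_t$ for $y_{o'}$. Since $\zeta_t=y_{o'}+\Lambda^{-1}\sum_{t'<t}y_{z_{t'}}$, we have $L_1Y^{-1}\to L_0$ as $\Lambda\to\infty$. As $L_0$ has full column rank, we can fix $\Lambda$ so that
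$$(1+\eta)^{-1}\|L_0y\|_1\le\|L_1Y^{-1}y\|_1\le(1+\eta)\|L_0y\|_1\quad\forall y.\tag{4.8}$$
The list
$$\zeta_1,a_{1,1},\dots,a_{1,h-1},\ \zeta_2,a_{2,1},\dots,a_{2,h-1},\ \dots,\ \zeta_\nu,a_{\nu,1},\dots,a_{\nu,h-1},\ \zeta_{\nu+1}$$
has length $h\nu+1$. Successive occurrences of a variable are $h=p-1$ places apart, and the rows at $z_t$ use only the $p$ places from $\zeta_t$ to $\zeta_{t+1}$. So the list is a $p$-schedule for $L_1$. Apply Lemma 4.1 to $L_1$ to obtain $L,C,E$. These matrices do not depend on $\Phi$ or $s$.

Next put $\ell_\xi(x)=g_\xi(YCx)$. By (4.1), (4.8) and Lemma 4.2(b), each fixed $x$ satisfies
$$|\ell_\xi(x)|\le(1+2\eta)(1+\eta)\|Lx\|_1,\tag{4.9}$$
except with probability at most $2\exp(-\eta^3K/(2h^2))$.

At most $q^s$ nonzero subspaces are spanned by $s$ or fewer columns of $\Phi$. By the usual volume bound, the unit sphere of each has an $\eta$-net of at most $(3/\eta)^s$ points, where both the sphere and the net refer to the norm $\|L\cdot\|_1$. If $\gamma$ is small enough, (4.5) implies
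$$2(3q/\eta)^s\exp\big(-\eta^3K/(2h^2)\big)<1.$$
Hence some $\xi$ satisfies (4.9) on all the nets. On each of the subspaces, $\ell_\xi$ then has norm at most $\theta=(1+2\eta)(1+\eta)/(1-\eta)$. Defining $g$ by $g^Tx=\ell_\xi(x)/\theta$ gives (4.6).

Take $x^*=EY^{-1}y^\xi$. Then $\ell_\xi(x^*)=p$ and $\|Lx^*\|_1\le1+\eta$. Thus
$$\frac{g^Tx^*}{\|Lx^*\|_1}\ge\frac{p(1-\eta)}{(1+2\eta)(1+\eta)^2}\ge p(1-5\eta)=p-\epsilon,$$
which is (4.7).

Finally, (2.1) and (4.6) show that every $s$-surrogate satisfies
$$\varphi(u)\ge g^T\Phi u\quad\forall u.\tag{4.10}$$
Applying this to all $u$ with $\Phi u=x^*$ proves the last assertion. □

**Remark 4.1.** For every $p$, the matrix just constructed has at most three nonzero entries in each row and four in each column. So sparsity of $L$, the structural preference stated in [1], does not by itself give a bounded distortion with polynomially many variables.

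## 5. Application to the CGD method

Let $f(x)=\|Ax-b\|^2$. By Theorem 3.1 and Proposition 2.1, solving (2.2) to within $\delta$ gives a point $x$ with
$$F_c(x)\le2p\min F_c+\delta.\tag{5.1}$$
This holds for every $p$-banded $L$, all $A$ and $b$, and every $c>0$. We show that the factor cannot be reduced to $p/2$.

Given a frame $\Phi$, a positive definite matrix $H$ and an index set $\mathscr J$, the exact direction $d_H(u;\mathscr J)$ of [1] minimizes
$$\nabla f(\Phi u)^T\Phi d+\tfrac12d^THd+c\|L\Phi(u+d)\|_1$$
over the vectors $d$ supported on $\mathscr J$. The surrogate direction $\tilde d_H(u;\mathscr J)$ has $c\varphi(u+d)$ as the last term instead.

**Corollary 5.1.** *Let $p\ge2$, let $L$ be given by Theorem 4.2 with $\epsilon=1/4$, and let $\Phi$ and $s$ satisfy (4.5). For every $c>0$ there are $A$ of full column rank and $b$ such that $F_c(0)>\frac p2\min F_c$ and the following hold for every positive definite $H$.*

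(a) *$d_H(0;\mathscr J)=0$ whenever $|\mathscr J|\le s$.*

(b) *For every $s$-surrogate $\varphi$ and every $\mathscr J$, $\tilde d_H(0;\mathscr J)=0$. Moreover, every minimizer of $f(\Phi u)+c\varphi(u)$ has $\Phi u=0$.*

*Proof.* Take $g$ and $x^*$ from Theorem 4.2, and put $\kappa=p-1/4$. Scale $x^*$ so that $g^Tx^*=1$, and hence $\|Lx^*\|_1\le1/\kappa$. For $\delta>0$ let
$$f(x)=\frac c2(g^Tx-1)^2+\delta\|x\|^2.$$
This is a least squares function whose matrix has full column rank. We have $F_c(0)=c/2$ and
$$F_c\big((1-1/\kappa)x^*\big)\le\frac c2\cdot\frac{2\kappa-1}{\kappa^2}+\delta\|x^*\|^2.$$
Since $\kappa^2/(2\kappa-1)>p/2$, the first claim holds for small $\delta$.

Now $\nabla f(0)=-cg$. By (4.6) in case (a), and by (4.10) in case (b), the objective of the direction subproblem at $u=0$ is at least $\frac12d^THd$. It vanishes at $d=0$, which is therefore its only minimizer. Finally, (4.10) gives $f(\Phi u)+c\varphi(u)\ge f(0)+\delta\|\Phi u\|^2$. □

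**Remark 5.1.** The starting point $u=0$ is the one used in the frame experiments of [1]. In Corollary 5.1 it is not optimal, so the exact direction on the full index set is nonzero. Hence no index set of size at most $s$ satisfies the Gauss-Southwell-$q$ condition [1, (2.8)] there. The corollary is thus consistent with [1, Theorem 3.1], which assumes that condition.

## 6. Concluding remarks

We have shown that, after a change of variables, the separable majorant used in the CGD method approximates every $p$-banded $\ell_1$ penalty within the factor $2p$. For large $n$ and under the size restriction (4.5), no frame or block-separable majorant improves the worst case below $p-\epsilon$. For generalized inverses we have found the optimal order in $p$ and $n$ jointly.

Three questions remain open. The first is the exact constant between $p$ and $2p$. The second is the optimal order for square changes of variables, which our results place between $p$ and $p^2$. The third is whether the triangular matrix of Theorem 3.2 can be computed efficiently: the matrix $G$ comes from a linear program, but our proof gives only the existence of $R$.

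## References

[1] Z.-J. Bai, M. K. Ng, and L. Qi, *A coordinate gradient descent method for nonsmooth nonseparable minimization*, Numer. Math. Theor. Meth. Appl., 2 (2009), pp. 377–402.

[2] S. Boyd and J. Doyle, *Comparison of peak and RMS gains for discrete-time systems*, Systems Control Lett., 9 (1987), pp. 1–6.

[3] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[4] S. J. Dilworth, D. Kutzarova, and M. I. Ostrovskii, *Lipschitz-free spaces on finite metric spaces*, Canad. J. Math., 72 (2020), pp. 774–804.

[5] M. Elad, P. Milanfar, and R. Rubinstein, *Analysis versus synthesis in signal priors*, Inverse Problems, 23 (2007), pp. 947–968.

[6] C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young, *$L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids*, arXiv:2602.19434, 2026.

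[7] K. Glover, R. F. Curtain, and J. R. Partington, *Realisation and approximation of linear infinite-dimensional systems with error bounds*, SIAM J. Control Optim., 26 (1988), pp. 863–898.

[8] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan, *Electrical flows for polylogarithmic competitive oblivious routing*, in Proc. Innovations in Theoretical Computer Science, 2024.

[9] M. I. Kadec and M. G. Snobar, *Certain functionals on the Minkowski compactum*, Mat. Zametki, 10 (1971), pp. 453–457.

[10] G. P. Langlois, J. Darbon, R. Lai, C.-W. Shu, and X. Zhang, *Exact total variation minimizers as non-oscillatory limiters in high-order methods for conservation laws*, arXiv:2607.27416, 2026.

[11] J. R. Lee and A. Sidiropoulos, *Pathwidth, trees, and random embeddings*, Combinatorica, 33 (2013), pp. 349–374.

[12] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in Proc. ACM Symposium on Theory of Computing, 2008, pp. 255–264.

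[13] A. Schild, S. Rao, and N. Srivastava, *Localization of electrical flows*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2018.

[14] A. Yu. Shadrin, *The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture*, Acta Math., 187 (2001), pp. 59–137.

[15] A. Sobczyk, *Projections in Minkowski and Banach spaces*, Duke Math. J., 8 (1941), pp. 78–106.

[16] R. J. Tibshirani and J. Taylor, *The solution path of the generalized lasso*, Ann. Statist., 39 (2011), pp. 1335–1371.

[17] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program., Ser. B, 117 (2009), pp. 387–423.
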